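# Network Retesting: Outbreak Size Sets the Cost of Group Testing on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a known contact network should be used in group testing when tests are perfect and each sample can be pooled only once, or only $L$ times. Network grouping pools contacts together. We study the opposite approach, network retesting, which scatters contacts across groups and uses the network to choose whom to retest.

Consider an independently seeded epidemic with prevalence $v$ on any large bounded-degree network of size $N$. Suppose the share of cases we may miss lies, with a margin, between the shares in clusters of size below $s$ and of size at most $s$. We prove that with one pool per sample the optimal number of tests has order $Nv^{s/(s+1)}$, compared with Dorfman's $N\sqrt v$, and we find the order for every $L$. Two stages and random groups suffice, and the lower bound covers all adaptive procedures that confirm cases individually.

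For vanishing miss rate, rare seeds, and outbreak sizes with bounded second moment, we find the leading constant for one pool per sample. Uniformly random groups with sequential retests attain it. In the same regime, on identical isolated communities, an asymptotically optimal two-stage procedure separates all members of each community. Finally, in the block model of Bertolotti and Jadbabaie, with superlogarithmic degrees, a fixed transmission probability, and edge probabilities bounded away from one, random groups of size $o(1/v)$ asymptotically reach the perfect-grouping bound without any community structure.

## 1 Introduction

In the group testing procedure of Dorfman (1943), a population is divided into groups, each group is tested once, and the members of positive groups are retested one by one. Since every positive group is expensive, it seems natural to group people who are likely to be infected together.

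A small example suggests otherwise. Take 1000 households of three people, exactly one of which is infected in full. If households are kept together in groups of size $n$, Dorfman's procedure uses $3000/n+n>109$ tests. Instead, number the households from 000 to 999, and send the $i$th member of each household to one of ten groups according to the $i$th digit. The three positive groups spell out the infected household, and 33 tests suffice. Each sample is still pooled only once.

Bertolotti and Jadbabaie (2020) proposed grouping by community as a way to use network information while keeping Dorfman's simple protocol. In a stochastic block model, they proved that this never increases the expected number of tests. It reaches their two-stage lower bound when communities are isolated and fit in a group, and it gains nothing when there is no community structure. Their work leaves open how much a network is worth to such a simple protocol, and whether grouping by community is the right way to use it.

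In this work, we answer both questions for independently seeded epidemics on bounded-degree networks, allowing a prescribed fraction of cases to be missed. The order of the optimal cost is set by the sizes of the infected clusters, and community structure matters only through those sizes. With one pool per sample and enough cases in large clusters, the number of tests is proportional to the number of cases. For rare, small outbreaks and vanishing miss rate, we also obtain leading constants. They show that keeping isolated communities together is strictly suboptimal for two-stage testing whenever transmission occurs. We end by returning to the block model, where for superlogarithmic degrees our approach finds every case with probability tending to one.

Earlier work on Dorfman testing under correlation groups correlated individuals together (Silva & Singh, 2021; Lin et al., 2021). When samples may be reused freely, there are algorithms and lower bounds for communities (Nikolopoulos et al., 2021; Ahn et al., 2023), and an adaptive entropy-based algorithm for general priors (Nikpey et al., 2024). Li et al. (2026) pool nearby individuals, and prove a guarantee of order $k\log(N/k)$ for $k$ clustered cases under overlapping random pools. Limits on sample reuse were studied for uniformly random cases by Gandikota et al. (2019) and Gebhard et al. (2022), whose adaptive order corresponds to $s=1$ in our main theorem. We know of no earlier matching bounds for network epidemics under such limits.

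Several of our ingredients have precedents. Networks have been used to decode pooled tests (Goenka et al., 2021; Lau et al., 2022; Mishra et al., 2026). One design of Nikolopoulos et al. (2021) combines family pools with pools that separate family members. Our retest rule is related to the use of connectivity against Bloom filter false positives in genomics (Pell et al., 2012; Robidou & Peterlongo, 2021). Sequential retesting is due to Sterrett (1957), and retesting in order of risk to Bilder et al. (2010).

## 2 Setup

Let $I$ be the random set of infected individuals, or *cases*, in a population of size $N$. Write $k=\mathrm E|I|$ and $v=k/N$. A test is positive exactly when it contains a case. A test of one person is *individual*, and a test of several people is *pooled*.

As in Dorfman testing, a case is *found* only when it is tested individually, so there are no false positives. The *miss rate* of a procedure is the expected number of cases not found, divided by $k$.

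Let $T_L(\varepsilon)$ be the infimum of the expected number of tests over procedures that have miss rate at most $\varepsilon$ and put each sample in at most $L$ pooled tests. These procedures may be randomized and fully adaptive, and may depend on the network and the law of the epidemic. Since no test needs repeating, $L=2^N$ imposes no restriction.

A *two-stage* procedure first tests the groups of at most $L$ partitions chosen in advance, and then performs one batch of individual tests. A *suspect* is a person all of whose groups are positive.

Dorfman testing and network grouping have $L=1$ and retest every suspect. With independent infections and small $v$, Dorfman testing uses about $2N\sqrt v$ tests. For groups of size $n$, the perfect-grouping bound of Bertolotti and Jadbabaie is
$$T_{LB}=\frac Nn+\max(n,k).$$
Network retesting departs from these procedures by retesting only some of the suspects.

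## 3 Model

The population forms a known graph with maximum degree at most $\Delta$. Each individual is a seed independently with probability $h$. Each individual $u$ also draws a transmission delay in $(0,\infty]$ for each edge leaving $u$. The joint law of these delays is arbitrary and may depend on $u$. The draws of different individuals are independent of each other and of the seeds.

Fix a horizon in $(0,\infty]$. A path is *timely* if its total delay is finite and at most the horizon. The cases are the seeds and everyone reached from a seed by a timely path. The model includes one-generation spread, independent cascades, and SIR epidemics observed at a fixed time or at their end, both below and above the epidemic threshold.

A *cluster* is a connected component of the subgraph induced by $I$. Define
$$F(s)=\frac{\mathrm E[\text{number of cases in clusters of size at most }s]}{k},\qquad \eta=\frac{\mathrm E\big[|I|\,\mathbf 1\{|I|>2k\}\big]}{k}.$$
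For fixed $h$ and $\Delta$, we have $\eta\to0$ as $N\to\infty$, uniformly over networks, delays, and horizons (appendix A.1). Let $\beta_u$ be the probability that $u$, as the only seed, would infect nobody.

Our main theorem needs only the following.

**Assumption 1.** $\Delta\ge1$, $0<h\le1/2$, and $k\ge1$.

For leading constants, we consider sequences of instances with rare seeds and small outbreaks.

**Assumption 2.** $h\to0$, $Nh\ge1$, and $\Delta$ is bounded. The number of people infected by any single seed has uniformly bounded second moment.

## 4 Results

With $L=1$, network retesting works as follows. Assign people to groups at random and test the groups. Then retest a suspect only if it lies in a connected set of at least $s$ suspects. A cluster of $s$ or more cases always passes this filter, while healthy suspects are scattered and rarely do. For larger $L$, we use several independent partitions.

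Our main result states that no procedure improves on this by more than a constant factor. Define
$$\Phi_L(s)=\min\Big\{L,\;1+\frac{\ln(1/v)}{s}\Big\}\,v^{-1/(sL+1)}.$$

**Theorem 1.** *Under assumption 1, let $s,L\ge1$ be integers and let $\delta>0$.*

*(a) If $\varepsilon\ge F(s-1)+\eta$, then $T_L(\varepsilon)\le 26\Delta\,k\,\Phi_L(s)$. A two-stage procedure with random groups achieves this bound.*

*(b) If $0\le\varepsilon\le F(s)-\delta$, then*
$$T_L(\varepsilon)\ge\frac{\delta}{130\Delta\ln(e\Delta)}\,k\,\Phi_L(s).$$

*In particular, if $F(s-1)+\eta\le\varepsilon\le F(s)-\delta$, then up to factors depending only on $\Delta$ and $\delta$,*
$$T_L(\varepsilon)\asymp k\,\Phi_L(s)\qquad\text{and}\qquad T_1(\varepsilon)\asymp Nv^{s/(s+1)}.$$

The proof is in appendix A.2. Dorfman's square-root law is the case $s=L=1$. The exponent depends on $s$ and $L$ only through $sL$, so a cluster of $s$ people pooled once behaves like one person pooled $s$ times. When part (a) applies with $s\ge\ln(1/v)$, one pool per sample gives $O(\Delta k)$ tests. Independent infections require order $k\log(1/v)$ tests even with unlimited pooling and adaptivity.

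As an example, take any 10-regular network and one generation of spread, with independent transmission probability $1/2$ on each edge. As $h\to0$, the values $F(2),F(3),F(4)$ approach $0.0034$, $0.025$, and $0.10$ to two significant figures. For small $h$ and large $N$, the optimal cost with $L=1$ therefore has order $Nv^{3/4}$ at a 1% miss rate and $Nv^{4/5}$ at a 5% miss rate. This holds for disjoint cliques and random regular graphs alike.

When the miss rate vanishes, isolated cases must also be found. In this regime we determine the leading constant. Define
$$\kappa=\Big(\frac{2}{N^2}\sum_{u,w}\min(\beta_u,\beta_w)\Big)^{1/2},$$
where the sum is over all $N^2$ ordered pairs.

**Theorem 2.** *Under assumption 2, every sequence of procedures with $L=1$ and vanishing miss rate uses at least $(\kappa-o(1))N\sqrt h$ tests in expectation. Uniformly random groups followed by sequential retests achieve vanishing miss rate with $(\kappa+o(1))N\sqrt h$ tests in expectation.*

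The proof is in appendix A.3. Only seeds that infect nobody contribute to the leading term. Moreover, using the network to form the groups cannot improve the constant.

We next restrict to two stages and consider isolated communities, the setting most favorable to network grouping.

**Theorem 3.** *Let the population consist of $N/m$ disconnected copies of a fixed community of size $m$, with fixed delay laws and horizon. Let $\rho=\frac1m\sum_{i=1}^m\sqrt{\beta_i}$, and let $h\to0$ with $Nh\ge1$. Consider two-stage procedures with $L=1$.*

*(a) At vanishing miss rate, the optimal expected number of tests is $(2\rho+o(1))N\sqrt h$. It is attained by a procedure that never groups two members of the same community.*

*(b) Suppose each community must lie within one group. The optimum at vanishing miss rate is then $(2+o(1))N\sqrt h$. At any fixed miss rate $\varepsilon<1$, at least $(2-o(1))(1-\varepsilon)N\sqrt h/m$ tests are needed in expectation.*

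The proof is in appendix A.4. If transmission is possible, then $\rho<1$, so splitting communities is strictly better than keeping them intact. For households of five with independent transmission probability $1/2$ between members, $\rho=1/4$. At a fixed miss rate $\varepsilon<1$ with $\varepsilon\ge F(1)+\eta$, the gap is polynomial: theorem 1 gives $O(Nh^{2/3})$ tests, while intact communities need order $N\sqrt h$. This does not contradict the theorem of Bertolotti and Jadbabaie, in which every suspect is retested.

Finally, we return to their model. The network has communities of size $m$, with independent edges of probability $p$ within communities and $q\le p$ between them. One uniformly chosen seed infects each of its neighbors independently with probability $\alpha$. The mean degree is $d=(m-1)p+(N-m)q$, so $k=1+\alpha d$.

**Theorem 4.** *Suppose the realized network is known. Fix $\alpha\in(0,1]$, and let $N\to\infty$ with $d/\ln N\to\infty$ and $p$ bounded away from one. Let $n$ divide $N$, with $vn\le1/2$. For every $q\le p$, a two-stage procedure with uniformly random groups of size $n$ finds all cases with probability tending to one. Its expected number of tests is at most*
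$$\frac Nn+\Big(1+\frac{1-\alpha}{\alpha}\,vn+o(1)\Big)k\;\le\;\Big(1+\frac{1-\alpha}{\alpha}\,vn+o(1)\Big)T_{LB}.$$

The proof is in appendix A.5. When $vn\to0$ or $\alpha=1$, the cost is at most $(1+o(1))T_{LB}$. This includes $q=p$, where network grouping reduces to Dorfman testing. At the parameters of their university example ($\alpha=0.95$, $v=0.03$, $n=10$), the leading factor is about $1.016$. This is only an evaluation of the asymptotic formula, as we have not run the procedure on their data.

In each regime above, the savings come from the choice of whom to retest, and with $L=1$ the pooling remains as simple as Dorfman's. Our results assume perfect tests, so they do not account for dilution in large groups. The constants in theorem 1 are not optimized, and its missed cases fall mainly in small clusters. We leave imperfect tests, and the two-stage leading constant on general networks, open.

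## A Appendix

Throughout, $T$ denotes the number of tests a procedure uses. Empty groups are not tested.

### A.1 Properties of the epidemic

**Connected sets.** We use the standard fact that at most $(e\Delta)^{j-1}$ connected sets of size $j$ contain a given node. Indeed, a breadth-first search of such a set is specified by choosing $j-1$ of $j\Delta$ edge slots, and $\binom{j\Delta}{j-1}\le\Delta^{j-1}j^j/j!\le(e\Delta)^{j-1}$.

**Product formula.** For a nonempty connected set $C$, let $E_C$ be the event that both of the following hold:

- Every member of $C$ is reached from a seed by a timely path inside $C$, possibly with no edges.
- No timely path inside $C$ that starts at a seed has a timely one-edge extension leaving $C$.

This event depends only on the variables of members of $C$.

Let $A$ have connected components $C_1,\dots,C_j$. Initial segments of timely paths are timely, so $I=A$ exactly when there is no seed outside $A$ and every $E_{C_i}$ occurs. Independence gives the usual polymer representation
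$$\Pr(I=A)=(1-h)^N\prod_{i=1}^j z(C_i),\qquad z(C)=\frac{\Pr(E_C)}{(1-h)^{|C|}}.\tag{1}$$
The event $E_C$ requires a seed in $C$. Since $h\le1/2$ and $h\le v$,
$$z(C)\le h|C|\,2^{|C|}\le\tfrac v2\,4^{|C|}.\tag{2}$$

**Idle seeds.** Call $u$ *idle* if no edge leaving $u$ is timely, which has probability $\beta_u$. Let $I'$ consist of the non-idle seeds and everyone they reach by timely paths. Then $I\setminus I'$ is the set of idle seeds outside $I'$.

As above, $\{I'=A\}$ is the intersection of an event determined by members of $A$ with the events "$u$ is not a non-idle seed" for $u\notin A$. Hence, given $I'$, the individuals outside $I'$ are cases independently, with probabilities
$$\frac{z_u}{1+z_u},\qquad\text{where } z_u=\frac{h\beta_u}{1-h}\le2h.\tag{3}$$

**Concentration.** Let $I_r$ be the set of cases reached from a seed by a timely path with at most $r$ edges. Condition on the delays. If $w\in I\setminus I_r$, then some timely path with $r$ edges ends at $w$, and the first such path in a fixed order contains no seed. Hence $\mathrm E|I\setminus I_r|\le N(1-h)^{r+1}$.

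The events $\{w\in I_r\}$ are independent for nodes at distance more than $2r$, so $\mathrm{Var}|I_r|\le N(\Delta+1)^{2r}$. Using $k\ge Nh$,
$$\eta\le\frac{2\,\mathrm E\big||I|-k\big|}{k}\le\frac2h\Big(2(1-h)^{r+1}+\frac{(\Delta+1)^r}{\sqrt N}\Big).$$
Letting $N\to\infty$ and then $r\to\infty$ shows that $\eta\to0$.

**Moments.** The size $|I|$ is at most the sum, over seeds, of the number of people each would infect alone. These numbers are independent of the seed indicators. Under assumption 2, the Cauchy–Schwarz inequality therefore gives
$$\mathrm E|I|^2=O(Nh+N^2h^2)=O(N^2h^2),\qquad Nh\le k=O(Nh).\tag{4}$$

### A.2 Proof of theorem 1

**Upper bound.** Set
$$\ell=\min\Big\{L,\Big\lfloor1+\frac{\ln(1/v)}s\Big\rfloor\Big\},\qquad x=v^{-1/(s\ell+1)},\qquad M=\big\lceil2kx(e\Delta)^{1/\ell}\big\rceil.$$
If $\ell<L$, then $s\ell\ge\ln(1/v)$ and $x\le e$. So in all cases $\ell x\le e\,\Phi_L(s)$.

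Form $\ell$ independent partitions, each assigning every person independently and uniformly to one of $M$ groups, and test all groups. If some partition has more than $2k$ positive groups, stop. Otherwise retest every suspect that lies in a connected set of at least $s$ suspects.

A case is missed only if $|I|>2k$ or its cluster has fewer than $s$ members. The miss rate is thus at most $F(s-1)+\eta$.

Condition on $I$ and on the groups of the cases, and suppose the procedure does not stop. Healthy people are then suspects independently, with a common probability
$$\theta\le(2k/M)^\ell\le\frac1{e\Delta x^\ell}.$$
Each retested person is of at least one of two kinds.

1. The person is a case, or is joined to a case by a path whose other nodes are healthy suspects. The expected number of these is at most $|I|\sum_{j\ge0}(\Delta\theta)^j\le2|I|$.
2. The person lies in a connected set of exactly $s$ healthy suspects. The expected number of these is at most $N(e\Delta)^{s-1}\theta^s\le Nx^{-s\ell}=kx$.

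Since $k\ge1$ and $x\ge1$,
$$\mathrm E[T]\le\ell M+2k+kx\le(2e+4)\Delta\,\ell kx\le26\Delta\,k\,\Phi_L(s).$$

**Lower bound.** Fix a procedure with miss rate at most $F(s)-\delta$. Call a cluster *marked* if it has at most $s$ members and at least one of them is found. Let $X$ be the total size of the marked clusters. In expectation, at least $\delta k$ cases in clusters of size at most $s$ are found. Thus
$$\mathrm E[X]\ge\delta k,\qquad\mathrm E[T]\ge\delta k.$$
Put $D=4e\Delta$ and $\Lambda=\ln(1/v)-s\ln D$. Since $eD(2+\ln D)\le130\Delta\ln(e\Delta)$, it suffices to prove
$$\mathrm E[T]\ge\frac{\delta k\,\Phi_L(s)}{eD(2+\ln D)}.\tag{5}$$

*Case 1: $\Lambda<s$.* Here $\ln(1/v)/s<1+\ln D$, so $\Phi_L(s)\le(2+\ln D)\,eD$. Inequality (5) follows from $\mathrm E[T]\ge\delta k$.

*Case 2: $\Lambda\ge s$.* Define
$$\lambda=\min\{L,\Lambda/s\},\qquad a=\exp\Big(-\frac{\Lambda-\lambda s}{sL+1}\Big)\le1,\qquad y=e^\lambda a^{-L}\ge1.$$
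By (2) and the count of connected sets, every node $u$ satisfies
$$\sum_{\substack{C\ni u\text{ connected}\\|C|\le s}}z(C)\,y^{|C|}\le\frac v2\sum_{j=1}^s(Dy)^j\le v(Dy)^s=a.\tag{6}$$
We will use a weighted form of Kraft's inequality to show that
$$\mathrm E\big[e^{\lambda X}(1+a)^{-T}\big]\le1.\tag{7}$$
By conditioning on its internal randomness, we may assume the procedure is deterministic.

For each set $A$ of individuals, build a weighted tree that simulates the procedure. The simulation keeps a set $K$ of known cases, initially $A$. Each internal node corresponds to a test and has the following branches.

- If the test meets $K$, there is one branch, positive, with weight $1$.
- If the test is pooled and misses $K$, there is a negative branch with weight $1$ and a positive branch with weight $a$.
- If it is an individual test of $u\notin K$, there is a negative branch with weight $1$. For each connected $C\ni u$ with $|C|\le s$, there is also a positive branch with weight $z(C)y^{|C|}$, along which $C$ is added to $K$.

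A node is a leaf if the procedure stops or is undefined there. By (6), the weights leaving any node sum to at most $1+a$. After division by $1+a$, they are the transition probabilities of a walk down the tree that may be killed. Writing $W$ for the product of the weights on the path to a leaf, we get
$$\sum_{\text{leaves}}W\,(1+a)^{-\text{depth}}\le1.\tag{8}$$

Now let $S$ be a possible infected set for which removing the marked clusters leaves $A$. Follow the run of the procedure on $S$. Whenever an individual test finds a case outside $K$, that case lies in a marked cluster, and we take the branch naming this cluster. Each marked cluster is named exactly once, so the run ends at a leaf with $K=S$. Different sets $S$ therefore reach different leaves.

Each positive pooled branch of weight $a$ on this path comes from a test containing a member of a marked cluster. Each sample enters at most $L$ pooled tests, so there are at most $LX(S)$ such branches. Hence
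$$W\ge a^{LX(S)}y^{X(S)}\prod_{C\text{ marked}}z(C)=e^{\lambda X(S)}\prod_{C\text{ marked}}z(C).$$
The components of $A$ are the unmarked clusters of $S$. By (1),
$$\Pr(I=S)\,e^{\lambda X(S)}\le\Pr(I=A)\,W.$$
Multiply by $(1+a)^{-T(S)}$ and sum over the sets $S$ that leave $A$. By (8), the sum is at most $\Pr(I=A)$. Summing over $A$ proves (7).

*Final step.* Jensen's inequality applied to (7) gives $\lambda\,\mathrm E[X]\le\ln(1+a)\,\mathrm E[T]$. Thus $\mathrm E[T]\ge\delta k\lambda/a$. Since $\lambda\le L$ and $\Lambda/s\ge1$,
$$\frac1a\ge\frac{v^{-1/(sL+1)}}{eD},\qquad 1+\frac{\ln(1/v)}s=1+\ln D+\frac\Lambda s\le(2+\ln D)\frac\Lambda s.$$
These two estimates give (5). ∎

### A.3 Proof of theorem 2

**Upper bound.** Number the individuals so that $\beta_1\ge\dots\ge\beta_N$. Assign them independently and uniformly to
$$M=\big\lceil N\sqrt h\,\max(\kappa/2,\,h^{1/8})\big\rceil$$
groups, test the groups, and retest in two steps.

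First, retest every suspect that has a suspect neighbor. This finds all cases in clusters of size at least two. Given $I$ and the groups of the cases, healthy people are suspects independently with probability at most $|I|/M$. By (4), the expected cost of this step is at most
$$k+\frac{\Delta\,\mathrm E|I|^2}{M}+\frac{N\Delta\,\mathrm E|I|^2}{M^2}=O(Nh^{3/4}).$$

Second, in each positive group where no case has been found, test the remaining members in numerical order until one is positive. The case $u$ that ends such a search has no infected neighbor, so it is an idle seed. The latter event has probability $h\beta_u$ and is independent of the groups. The expected cost of this step is therefore at most
$$\sum_u h\beta_u\Big(1+\frac{u-1}M\Big)\le Nh+\frac{\kappa^2N^2h}{4M}\le Nh+\frac\kappa2N\sqrt h.$$

Adding the $M$ group tests gives $(\kappa+o(1))N\sqrt h$. A case is missed only if it shares its group with another case. The expected number missed is at most $\mathrm E|I|^2/M=o(k)$.

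**Lower bound.** The claim is trivial along subsequences with $\kappa\to0$, so assume $\kappa$ is bounded away from zero. With $z_u$ as in (3), let $n_R(y)=|\{u\in R:z_u>y\}|$ for a set $R$ and $y\ge0$. Then
$$\int_0^\infty n_R(y)^2\,dy=\sum_{u,w\in R}\min(z_u,z_w).$$
Let $g$ be the positive multiple of $n_{\{1,\dots,N\}}$ with $\int_0^\infty g^2=2$, and put $\gamma_u=\int_0^{z_u}g$. Direct calculation and the Cauchy–Schwarz inequality give
$$\sum_u\gamma_u=\kappa N\sqrt{\frac h{1-h}},\qquad\gamma_u\le2\sqrt h,\qquad\gamma_u\le\frac{2z_u}{\kappa\sqrt h}.\tag{9}$$
For any distinct $u_1,\dots,u_j$, forming a set $R$, we also have
$$\sum_{i=1}^j i\,z_{u_i}\ge\frac12\int n_R^2\ge\int g\,n_R-\frac12\int g^2=\sum_{i=1}^j\gamma_{u_i}-1.\tag{10}$$

Give the procedure a reward $\gamma_u/z_u$ for finding a case $u\in I\setminus I'$. If the miss rate is $\varepsilon\to0$, then by (3), (4), and (9) the expected reward is at least
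$$\sum_u\frac{\gamma_u\Pr(u\notin I')}{1+z_u}-\frac{2\varepsilon k}{\kappa\sqrt h}\ge(\kappa-o(1))N\sqrt h.$$
It remains to show that the expected reward is at most $(1+2\sqrt h)\,\mathrm E[T]$.

Condition on $I'$ and on the procedure's randomness. Skip every test that contains a member of $I'$ or a case already found. From the other tests, delete anyone already tested individually, and skip tests that become empty. A pooled test that shrinks to one person still counts as pooled. These changes preserve the information and the reward, and do not increase the cost. Since $L=1$, each pool now consists of people who have been in no earlier test.

Call an individual test a *search test* if its subject belongs to an earlier positive pool in which no case has yet been found. For any other individual test, the conditional probability that its subject $u$ is infected, given the history, is $0$ or $z_u/(1+z_u)$. Its expected reward is at most $\gamma_u\le2\sqrt h$. Together, these tests earn at most $2\sqrt h\,\mathrm E[T]$.

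Now consider a pool $B$. Condition on the history before it is tested and on all statuses outside $B$. The statuses inside $B$ still have the product law (3). Let $u_1,\dots,u_r$ be the members the procedure would test, in order, if $B$ were positive and its search tests kept returning negative. All other tests involve only people outside $B$, so this sequence is fixed by the conditioning.

The first case found in $B$ is $u_j$ with probability $z_{u_j}\pi_j$, where $\pi_j=\prod_{i\le j}(1+z_{u_i})^{-1}$. The search tests in $B$ thus earn $\sum_j\pi_j\gamma_{u_j}$ in expectation. Together with the pooled test, they cost at least $1+\sum_j\pi_j\,j\,z_{u_j}$ in expectation.

Since $1\ge\pi_1\ge\dots\ge\pi_r\ge0$, summation by parts and (10) give
$$\sum_j\pi_j\big(\gamma_{u_j}-j\,z_{u_j}\big)\le1.$$
The expected reward from searching $B$ is therefore at most the expected cost of testing and searching it. Summing over pools, search tests earn at most $\mathrm E[T]$. ∎

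### A.4 Proof of theorem 3

**Upper bound.** For part (b), use intact communities in groups of size $n\sim h^{-1/2}$ and retest every suspect. This costs at most $N/n+1+Nnh=(2+o(1))N\sqrt h$ in expectation.

For part (a), let $b=h^{-1/8}$ and $Q=\lceil b/\sqrt h\rceil$. Divide the communities into batches of $Q$, with the last batch possibly smaller. In each batch, reserve $M_i=\lceil b\sqrt{\beta_i}+b^{2/3}\rceil$ groups for position $i$. Assign the $i$th member of each community independently and uniformly to one of these groups.

Retest a suspect if its community meets every positive group of its batch. A case is missed only if another community in its batch is infected. By independence, the miss rate is at most $Qmh\to0$.

The first stage uses $(m\rho+o(1))b$ tests per batch. We split the expected number of retests in a batch into three contributions.

*Case 1: the batch contains exactly one case.* This case is in position $i$ with probability at most $Qh\beta_i$, and its group has expected size at most $1+Q/M_i$. The contribution is at most
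$$\sum_iQh\beta_i\,(1+Q/M_i)\le(m\rho+o(1))b.$$

*Case 2: exactly one community is infected, and it has at least two cases.* This has probability at most $Qmh$. Any other community meets two given positive groups with probability at most $b^{-4/3}$. The contribution is at most $Qmh\cdot m(1+Qb^{-4/3})=O(b^{2/3})$.

*Case 3: at least two communities are infected.* The contribution is at most $(Qmh)^2\,Qm=O(b^3\sqrt h)=o(1)$.

Each batch thus costs at most $(2m\rho+o(1))b$. There are $(1+o(1))N\sqrt h/(mb)$ batches, which gives the bound.

**Lower bound.** We first derive an inequality for one group $B$. Let $R\subseteq B$ be a fixed set whose members are tested individually whenever $B$ is positive. Take numbers $x_u\in[0,2h]$, put $Z=\sum_{u\in R}x_u$, and suppose $B$ is positive with probability at least $Z/(1+Z)$. If $c_B$ is the expected number of tests spent on $B$ and its members, then
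$$f:=\sum_{u\in R}\sqrt{x_u}\le\Big(\frac12+\sqrt{2h}\Big)c_B.\tag{11}$$
This is immediate if $|B|=1$. Otherwise $c_B\ge1+r$, where $r=Z|R|/(1+Z)$. Since $f\le\sqrt{2h}\,|R|$ and $f\le\sqrt{Z|R|}$,
$$f=\frac{Zf}{1+Z}+\frac f{1+Z}\le\sqrt{2h}\,r+\sqrt r\le\Big(\frac12+\sqrt{2h}\Big)(1+r).$$

*Part (a).* Give reward $z_u^{-1/2}$ for finding $u\in I\setminus I'$. The nonzero $\beta_i$ are fixed, so each reward is $O(h^{-1/2})$. By (3) and (4), a procedure with vanishing miss rate earns at least $(\rho-o(1))N\sqrt h$ in expectation.

For each group $B$, condition on the procedure's randomness, on $I'$, and on all statuses outside $B$. The results of the other groups are then fixed. So is the set $R$ of members of $B\setminus I'$ that are tested individually when $B$ is positive.

Take $x_u=z_u$. By (3), $B$ is positive with probability at least $1-\prod_{u\in R}(1+z_u)^{-1}\ge Z/(1+Z)$, and the expected reward from $B$ is at most $f$. Averaging (11) and summing over groups gives $\mathrm E[T]\ge(2\rho-o(1))N\sqrt h$.

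*Part (b).* Condition on the procedure's randomness and on the statuses outside $B$. Because $B$ is a union of communities, these are independent of the statuses inside $B$. Let $R$ be the set of members tested individually when $B$ is positive, and take $x_u=h$.

The group is positive with probability at least $1-(1-h)^{|R|}\ge Z/(1+Z)$. Averaging (11) and summing over groups gives
$$\Big(\frac12+\sqrt{2h}\Big)\mathrm E[T]\ge\sqrt h\sum_u\Pr(u\text{ is found}\mid u\in I).$$
We have $h\le\Pr(u\in I)\le mh$ for every $u$. At miss rate $\varepsilon$, the last sum is therefore at least $N-\varepsilon k/h\ge(1-\varepsilon m)N$. It is also at least $(1-\varepsilon)k/(mh)\ge(1-\varepsilon)N/m$. These estimates give the two lower bounds in part (b). ∎

### A.5 Proof of theorem 4

Call a person *cleared* if their group is negative. The procedure chooses a node with the fewest cleared neighbors, and retests that node and its uncleared neighbors.

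We use the following form of Chernoff's bound (Janson et al., 2000, chapter 2). If $Y$ has mean $\mu$ and is hypergeometric or a sum of independent indicators, then
$$\Pr(|Y-\mu|\ge t)\le2\exp\Big(-\frac{t^2}{2\mu+2t/3}\Big).$$
Since $d/\ln N\to\infty$, we can choose $t=o(d)$ so that this probability is $N^{-\omega(1)}$ whenever $\mu\le2d$. By a union bound, all estimates below hold together with probability $1-N^{-\omega(1)}$.

Every degree is $d+o(d)$, and any two nodes have at most $pd+o(d)$ common neighbors. Given such a network, the seed has $\alpha d+o(d)$ infected neighbors, while every other node has at most $\alpha pd+o(d)$.

Now condition on the network, the seed, the cases, and the groups of the cases. The cleared people form a uniformly random subset of the healthy people, of a fixed size. They make up a fraction
$$\pi\ge1-\frac{n|I|}N\ge1-vn-o(1)\ge\frac12-o(1)$$
of the healthy people.

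The seed therefore has $\pi(1-\alpha)d+o(d)$ cleared neighbors, and every other node has at least $\pi(1-\alpha p)d-o(d)$. Since $\alpha(1-p)$ is bounded away from zero, the procedure chooses the seed and finds every case. The number of retests is
$$d-\pi(1-\alpha)d+o(d)\le\alpha d+(1-\alpha)\,vn\,d+o(d).$$
The exceptional event adds at most $N\cdot N^{-\omega(1)}=o(1)$ to the expectation. Adding the $N/n$ group tests and using $k=1+\alpha d$ completes the proof. ∎
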